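# The Optimal Radius of Double Sampling Randomized Smoothing under Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Sampling Randomized Smoothing (DSRS) is known to certify an $\ell_2$ radius of $0.02\sigma\sqrt d$ when the dimension $d$ is large and the base classifier is correct almost everywhere on a ball of radius about $\sigma\sqrt d$. We determine the best possible radius, and we allow the classifier to err on the ball with probability $\varepsilon$. For every $d\ge2$ and every radially nonincreasing supplementary distribution, we construct a smoothing distribution with which DSRS certifies the $(1-\varepsilon)$-quantile of one noise coordinate. No defense can guarantee more under the same hypothesis, and no other radial smoothing density guarantees as much. For the truncated Gaussian, this radius is $(1+o(1))\sigma\sqrt{d(1-\varepsilon^{2/d})}$ as $d\to\infty$ and $\varepsilon\to0$. In particular, the constant $0.02$ becomes the optimal constant $1$. We also find the exact asymptotic radius of the Exponential General Gaussian (EGG) distributions of Shu et al. (2024). With their hypotheses and distributions unchanged, the constant always exceeds $0.23$. Under perfect concentration, it is positive for every fixed shape parameter exactly when the exponent satisfies $\eta\le6$.

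## 1 Introduction

Randomized smoothing replaces a classifier by its majority vote under noise. With Gaussian noise of scale $\sigma$, a vote share $A$ for the correct class certifies the $\ell_2$ radius $\sigma\Phi^{-1}(A)$ (Cohen et al., 2019). This radius does not grow with $d$, so the resulting $\ell_\infty$ radius decays like $d^{-1/2}$.

DSRS (Li et al., 2022) also measures the vote share under a second distribution. Under a concentration property of the classifier, it certifies $0.02\sigma\sqrt d$ for General Gaussian noise. The main theorem of Shu et al. (2024) extends this bound to EGG noise with $\eta\in\{1,\frac12,\dots,\frac1{50}\}$ and $d-2k\in\{1,\dots,30\}$. That paper also computes larger constants numerically.

These results leave three questions open. First, the true constant is unknown. Second, the hypothesis permits no classification error on the ball, and both papers study its relaxation only numerically. Third, it is not known which smoothing distribution makes the best use of the hypothesis. We answer all three.

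Our contributions are as follows.

- **An optimal certificate in every dimension.** If the supplementary density is $g(\|z\|^2)$ and the target radius is $r$, the optimal smoothing density is proportional to $g(\|z\|^2+r^2)$. Its guarantee is optimal among all defenses (Theorem 5.3).
- **The sharp trade-off between error and radius.** Error probability $\varepsilon$ yields the radius $(1+o(1))\sigma\sqrt{d(1-\varepsilon^{2/d})}$. No other supplementary distribution on the same ball does asymptotically better (Theorem 5.4).
- **The exact radius of EGG.** We solve the DSRS program asymptotically for every $\eta>0$, every fixed $d-2k>0$, and every rate at which $\varepsilon$ vanishes (Theorem 6.1). This gives the true constant in the theorem of Shu et al. It also explains their observation that small exponents help under perfect concentration and hurt otherwise.

## 2 Related work

Cohen et al. (2019) derived the Gaussian certificate from the Neyman–Pearson lemma and showed that half-spaces make it tight. Zhang et al. (2020) and Dvijotham et al. (2020) treated other noises by duality, and Yang et al. (2020) by level sets. Our Lemma A.1 is an instance of these techniques. The dimensional barrier for a single noise distribution was studied by Yang et al. (2020) and Kumar et al. (2020), among others.

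Ettedgui et al. (2022) and Li et al. (2022) separated the noise used for smoothing from the noise used to gather information. Both show that suitable information gives tight or nearly tight certificates for a given smoothed classifier. We fix the information and optimize the smoothing distribution.

The closest results are Theorem 2 of Li et al. (2022) and its extension by Shu et al. (2024). We know of no stronger bound under their hypothesis. Li et al. already identified the gap between the mean and median of a gamma variable as the source of the $\sqrt d$ rate. We study this gap using the sign-change method of van Zwet (1979) and the cube-root transformation of Wilson and Hilferty (1931).

## 3 Preliminaries

**Problem setup.** A classifier is a measurable map $f:\mathbb R^d\to\mathcal Y$, where $d\ge2$ and $\mathcal Y$ is finite with at least two labels. We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first basis vector, and $\Theta$ for a uniform point on the unit sphere. The CDF of the gamma distribution $\Gamma(a,1)$ is $\Lambda_a$.

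**Randomized smoothing.** For a smoothing distribution $\mathcal P$, set
$$\bar f_{\mathcal P}(x)=\arg\max_y\ \mathbb P_{z\sim\mathcal P}\{f(x+z)=y\},$$
with ties broken arbitrarily. At a labeled example $(x_0,y_0)$, the function $h(z)=\mathbf 1\{f(x_0+z)=y_0\}$ belongs to the class $\mathcal F$ of measurable maps $\mathbb R^d\to[0,1]$. If $\mathbb E_{\mathcal P}h(\delta+z)>\frac12$, then $\bar f_{\mathcal P}(x_0+\delta)=y_0$.

**Double sampling randomized smoothing.** Given a supplementary distribution $\mathcal Q$, DSRS observes $A=\mathbb E_{\mathcal P}h$ and $B=\mathbb E_{\mathcal Q}h$. A pair $(A,B)$ is *feasible* if it arises from some $h\in\mathcal F$. The radius $r_{DSRS}$ is the supremum of those $r\ge0$ for which
$$\inf\big\{\mathbb E_{\mathcal P}h(\delta+z):\ h\in\mathcal F,\ \mathbb E_{\mathcal P}h=A,\ \mathbb E_{\mathcal Q}h=B\big\}>\tfrac12\qquad\text{for all }\|\delta\|<r. \tag{1}$$

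## 4 Shifted and exponential Gaussian distributions

We call $\mathcal Q$ *radially nonincreasing* if it has a density $q(z)=g(\|z\|^2)$ with $g:(0,\infty)\to[0,\infty)$ nonincreasing. The density of $z_1$ is then even and nonincreasing on $(0,\infty)$. Hence for $0<\varepsilon<\frac12$ there is a unique $r_{\mathcal Q}(\varepsilon)>0$ such that
$$\mathcal Q\{z_1>r_{\mathcal Q}(\varepsilon)\}=\varepsilon .$$

For $r=r_{\mathcal Q}(\varepsilon)$, the *shifted distribution* $\mathcal Q^{[r]}$ has density proportional to $g(\|z\|^2+r^2)$. This function is at most $q$. Its integral is positive because $\mathcal Q$ has mass outside the ball of radius $r$. The same shift of $g$ appears in conditional laws of elliptical distributions (Cambanis et al., 1981).

| Distribution | Notation | Density, up to a constant |
|---|---|---|
| Truncated Gaussian | $\mathcal N_t(\sigma,T)$ | $e^{-\Vert z\Vert^2/(2\sigma^2)}\,\mathbf 1_{\Vert z\Vert\le T}$ |
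| EGG | $\mathcal G(\sigma,\eta,k)$ | $\Vert z\Vert^{-2k}e^{-\Vert z\Vert^\eta/(2\sigma_g^\eta)}$ |
| Truncated EGG | $\mathcal G_t(\sigma,\eta,k,T)$ | $\Vert z\Vert^{-2k}e^{-\Vert z\Vert^\eta/(2\sigma_g^\eta)}\,\mathbf 1_{\Vert z\Vert\le T}$ |

Here $0\le2k<d$, and $\sigma_g$ is chosen so that $\mathbb E\|z\|^2=\sigma^2d$ under EGG. All three distributions are radially nonincreasing. Shifting a truncated Gaussian only reduces its truncation radius:
$$\mathcal N_t(\sigma,T)^{[r]}=\mathcal N_t\big(\sigma,\sqrt{T^2-r^2}\big).$$

Put $m=d-2k$ and $a=m/\eta$. In polar coordinates, EGG noise is $\sigma\sqrt d\,S\Theta$, where $S$ is independent of $\Theta$ and
$$S^2=\frac{U^{2/\eta}}{\mathbb E\,U^{2/\eta}},\qquad U\sim\Gamma(a,1). \tag{2}$$
The law of $S$ depends only on $\eta$ and $m$.

## 5 Shifted distributions: optimal at every error level

We first allow errors in the concentration property.

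**Definition 5.1.** A classifier $f$ is *$(\mathcal Q,\varepsilon)$-concentrated* at $(x_0,y_0)$ if $\mathbb P_{z\sim\mathcal Q}\{f(x_0+z)\ne y_0\}\le\varepsilon$.

The hypothesis of Li et al. and Shu et al., called $(\sigma,p_0,2)$-concentration by the latter, is the case
$$\varepsilon=0,\qquad \mathcal Q=\mathcal N_t(\sigma,T),\qquad T=\sigma\sqrt{2\Lambda_{d/2}^{-1}(p_0)}, \tag{3}$$
for a fixed $p_0\in(0,1)$. At $\varepsilon=0$ one may equally use $\mathcal G_t(\sigma,\eta,k,T)$, which has the same null sets.

We measure optimality against the following class of methods.

**Definition 5.2.** A *defense* is an arbitrary map that assigns to each classifier $f$ a function $Df:\mathbb R^d\to\mathcal Y$. It *guarantees radius $r$ at level $(\mathcal Q,\varepsilon)$* if, whenever $f$ is $(\mathcal Q,\varepsilon)$-concentrated at some $(x_0,y_0)$, we have $Df(x)=y_0$ for all $\|x-x_0\|<r$.

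A defense may know $f$ completely and use unlimited computation.

**Theorem 5.3 (Optimal radius).** *Let $d\ge2$, let $\mathcal Q$ be radially nonincreasing, let $0<\varepsilon<\frac12$, and put $r=r_{\mathcal Q}(\varepsilon)$.*

*(a) With $\mathcal P=\mathcal Q^{[r]}$, every feasible pair with $B\ge1-\varepsilon$ satisfies $r_{DSRS}\ge r$. Thus smoothing with $\mathcal Q^{[r]}$ guarantees radius $r$ at level $(\mathcal Q,\varepsilon)$.*

*(b) No defense guarantees a larger radius at this level.*

*(c) If $\mathcal P$ has a radial density and smoothing with $\mathcal P$ guarantees radius $r$ at this level, then $\mathcal P=\mathcal Q^{[r]}$.*

The proof, in Appendix A.2, rests on the identity
$$\|z-re_1\|^2+r^2=\|z\|^2+2r(r-z_1). \tag{4}$$
After translation by $re_1$, the unnormalized shifted density therefore crosses $q$ along the hyperplane $z_1=r$. This makes a half-space the worst error set, as in the Gaussian case. For an untruncated Gaussian we have $\mathcal Q^{[r]}=\mathcal Q$, and part (a) recovers the formula of Cohen et al.

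We next evaluate this radius in the setting of the earlier theorems.

**Theorem 5.4 (Sharp trade-off).** *Let $T$ and $\mathcal Q$ be as in (3), and put $M=\sigma\sqrt{2\Lambda_{d/2}^{-1}(p_0/2)}$.*

*(a) Let $d\ge3$ and $0<\varepsilon<\frac18$. The radius $r=r_{\mathcal Q}(\varepsilon)$, which DSRS certifies with $\mathcal P=\mathcal N_t(\sigma,\sqrt{T^2-r^2})$ whenever $B\ge1-\varepsilon$, satisfies*
$$r\ge M\Big(\sqrt{1-(8\varepsilon)^{2/d}}-d^{-1/2}\Big).$$

*(b) Let $\mathcal Q'$ be any probability measure on $\{\|z\|\le T\}$ and let $0\le\varepsilon<1$. No defense guarantees a radius larger than $T\sqrt{1-\varepsilon^{2/(d-1)}}$ at level $(\mathcal Q',\varepsilon)$. This holds for any $T>0$.*

*(c) If $d\to\infty$ and $\varepsilon\to0$, at any relative rate, then $r$ and both bounds equal*
$$(1+o(1))\,\sigma\sqrt{d\,(1-\varepsilon^{2/d})}.$$

*(d) Under perfect concentration, every radius $r\in(0,T)$ is certified by DSRS with $\mathcal P=\mathcal Q^{[r]}$, and no defense guarantees more than $T=(1+o(1))\sigma\sqrt d$.*

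The proof is in Appendix A.3. Perfect concentration is thus unnecessary for the $\sqrt d$ rate. Error $\varepsilon=(1-\mu^2)^{d/2}$ gives exactly the constant $\mu\in(0,1)$. Error $\varepsilon=e^{-d^\alpha}$ with $0<\alpha<1$ gives the radius $(1+o(1))\sqrt2\,\sigma d^{\alpha/2}$.

**The $\ell_\infty$ radius.** Theorem 5.3(a) implies the $\ell_\infty$ radius $r/\sqrt d$. This is also optimal: apply the proof of part (b) in the direction $(1,\dots,1)/\sqrt d$.

**Scope.** Optimality refers to what concentration guarantees in the worst case. Particular classifiers may have larger radii. The shifted distribution depends on the target radius, though not on $f$ or $x_0$. In Theorem 5.4 its second moment is below $\sigma^2d$, and it shrinks to a point mass as $r\to T$. The next section keeps the distributions and noise level of Shu et al.

## 6 EGG: exact radius and a threshold at $\eta=6$

Fix $\eta,m,\tau>0$, and let $S$ be as in (2). For $t\in(0,\infty]$, define
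$$u(t)=\sup\Big\{u\ge0:\ \mathbb P\{S>u/t,\ \ S^2+u^2<\tau^2\}>\tfrac12\Big\},$$
with the conventions $u/\infty=0$ and $\sup\emptyset=0$.

**Theorem 6.1 (Exact radius of EGG).** *Let $d\to\infty$ with $d-2k=m$ and $T/(\sigma\sqrt d)\to\tau$. Take $\mathcal P=\mathcal G(\sigma,\eta,k)$ and $\mathcal Q=\mathcal G_t(\sigma,\eta,k,T)$. Let $(A_d,1-\varepsilon_d)$ be feasible pairs with $\varepsilon_d\to0$ and $\limsup A_d<1$. Put $t_d=\sqrt{\varepsilon_d^{-2/d}-1}$, with $t_d=\infty$ when $\varepsilon_d=0$. Then*
$$\frac{r_{DSRS}}{\sigma\sqrt d}=u(t_d)+o\big(\min\{1,t_d\}\big).$$
*The lower bound holds without the condition $\limsup A_d<1$.*

The two conditions defining $u(t)$ have a geometric meaning. Noise that is too long leaves the ball after the perturbation. Noise that is too short lands in a region of $\mathcal Q$-mass below $\varepsilon_d$, where the classifier may be wrong. Certification succeeds when more than half of the noise has intermediate length. Appendix B.1 gives the proof.

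**Corollary 6.2 (The true constant).** *Assume perfect concentration (3), and use the distributions of Theorem 6.1 with that $T$. Then*
$$\liminf_{d\to\infty}\frac{r_{DSRS}}{\sigma\sqrt d}\ \ge\ \mu(\eta,m):=\left(1-\frac{\Gamma(a)\,\Lambda_a^{-1}(1/2)^{2/\eta}}{\Gamma(a+2/\eta)}\right)_+^{1/2},\qquad a=\frac m\eta .$$
*If $\limsup A_d<1$, the limit exists and equals $\mu(\eta,m)$. Moreover:*

*(a) $\mu(\eta,m)>0$ for all $m>0$ if $\eta\le6$. If $\eta>6$, then $\mu(\eta,m)=0$ for all sufficiently large $m$.*

*(b) If $j=2/\eta$ is a positive integer, then*
$$\mu(\eta,m)^2\ge1-\frac{m}{m+j-1}\,e^{-2/(3m+2)}.$$

*In particular, $\mu>0.23$ throughout the range of Shu et al., and $\mu>0.14$ throughout the range $\eta=2$, $m\le30$ of Li et al. For fixed $m$, we have $\mu(2/j,m)\to1$ as $j\to\infty$.*

**Comparison of constants.** The following rounded values of $\mu(\eta,m)$ are for illustration and are not used in the proofs.

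| | $\eta=2$ | $\eta=1$ | $\eta=1/2$ | $\eta=1/50$ |
|---|---|---|---|---|
| $m=1$ | 0.74 | 0.87 | 0.97 | 1.00 |
| $m=12$ | 0.23 | 0.36 | 0.51 | 1.00 |
| $m=30$ | 0.15 | 0.23 | 0.34 | 0.98 |

These values also exceed the numerical factors from Algorithm 1 of Shu et al. With the constants in their proof, that algorithm solves $s^2+0.4s\mu+\mu^2=0.99$, where $s$ is a quantile of $S$ just above the median. The exact constant solves $\operatorname{med}(S)^2+\mu^2=1$.

Once errors are allowed, the preferred parameters change.

**Corollary 6.3 (Imperfect concentration).** *Work in the setting of Theorem 6.1.*

*(a) Let $\varepsilon_d=e^{-cd}$ with $c\in(0,\infty)$ fixed. For fixed $m$ and $\tau$, the limit of $r_{DSRS}/(\sigma\sqrt d)$ tends to $0$ as $\eta=2/j\to0$.*

*(b) Let $\tau=\sqrt2$, and fix $\eta>0$ and $\gamma\in(0,1)$. There is an $m$ such that, for every sequence $\varepsilon_d\to0$,*
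$$r_{DSRS}\ge\frac{1-\gamma-o(1)}{\sqrt2}\;T\sqrt{1-\varepsilon_d^{2/d}}.$$

By (a), the advantage of very small exponents is lost even at exponentially small error. By (b), a single EGG pair, chosen without knowing $\varepsilon$, comes within a factor arbitrarily close to $\sqrt2$ of the universal bound in Theorem 5.4(b).

## 7 Conclusion

Concentration under a radially nonincreasing distribution guarantees exactly the corresponding marginal quantile, and DSRS attains it with the shifted distribution. For EGG, the asymptotic radius is determined by the one-dimensional law of the noise length.

The upper bounds also show what a $\sqrt d$ guarantee from concentration costs: the error probability must be exponentially small in $d$. Monte Carlo estimation with $n$ samples verifies only errors of order $1/n$. For $n\to\infty$ with $\ln n=o(d)$, the optimal radius at that level is $(1+o(1))\sigma\sqrt{2\ln n}$.

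## References

- Cambanis, S., Huang, S., and Simons, G. On the theory of elliptically contoured distributions. *J. Multivariate Anal.*, 1981.
- Chen, J. and Rubin, H. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.*, 1986.
- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dvijotham, K., et al. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.
- Ettedgui, R., Araujo, A., Pinot, R., Chevaleyre, Y., and Atif, J. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
- Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- Li, L., Zhang, J., Xie, T., and Li, B. Double sampling randomized smoothing. *ICML*, 2022. arXiv:2206.07912.
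- Shu, Y., Xiao, X., Wang, D., Cao, Y., Chen, S., Xue, M., Li, L., and Li, B. Effects of exponential Gaussian distribution on (double sampling) randomized smoothing. *ICML*, 2024. arXiv:2406.02309.
- van Zwet, W. R. Mean, median, mode II. *Statistica Neerlandica*, 1979.
- Wilson, E. B. and Hilferty, M. M. The distribution of chi-square. *PNAS*, 1931.
- Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
- Zhang, D., Ye, M., Gong, C., Zhu, Z., and Liu, Q. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020.

# Appendix

## A Proofs of Theorem 5.3 and Theorem 5.4

### A.1 Preliminaries

Lemma A.1 bounds the perturbed vote share by the overlap of two densities. Lemma A.2 collects standard estimates for spherical caps.

**Lemma A.1.** *Let $\phi_1,\phi_2\ge0$ be integrable, radially nonincreasing functions, and for $\rho\ge0$ put*
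$$I(\rho)=\int\min\{\phi_1(z-\rho e_1),\phi_2(z)\}\,dz.$$
*Then $I$ is nonincreasing, and every $h\in\mathcal F$ satisfies*
$$\int h(z)\phi_1(z-\delta)\,dz\ \ge\ I(\|\delta\|)-\int(1-h)\phi_2. \tag{5}$$
*Let $R_i(s)$ be the radius of the ball $\{\phi_i>s\}$. If $|R_1(s)-R_2(s)|<r<R_1(s)+R_2(s)$ for a set of $s$ of positive measure, then $I(\rho)>I(r)$ for all $\rho<r$.*

*Proof.* Pointwise,
$$h(z)\phi_1(z-\delta)\ge\min\{\phi_1(z-\delta),\phi_2(z)\}-(1-h(z))\phi_2(z).$$
Integration and rotation invariance give (5).

By the layer-cake formula, $I(\rho)$ is the integral over $s>0$ of the volume of the intersection of two balls with radii $R_1(s),R_2(s)$ and centers $\rho e_1,0$. A line parallel to $e_1$ meets these balls in intervals whose half-lengths $\alpha,\beta$ do not depend on $\rho$. Their intersection has length
$$\min\{2\alpha,\ 2\beta,\ (\alpha+\beta-\rho)_+\}.$$
This is nonincreasing in $\rho$, and it is strictly decreasing near $r$ if $|\alpha-\beta|<r<\alpha+\beta$. For the levels $s$ in the last assertion, this condition holds on all lines close enough to the axis. ∎

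**Lemma A.2.** *(i) For $d\ge2$ and $0\le t\le1$, we have $\mathbb P\{|\Theta_1|\ge t\}\le(1-t^2)^{(d-1)/2}$.*

*(ii) For $d\ge3$ and $d^{-1/2}\le t<1$, we have $\mathbb P\{\Theta_1>t-d^{-1/2}\}\ge\frac14(1-t^2)^{d/2}$.*

*Proof.* (i) The variable $1-\Theta_1^2$ has density $c\,y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$, where $c$ is a normalizing constant. Its CDF at $x\in[0,1]$ is
$$x^{(d-1)/2}\,c\int_0^1y^{(d-3)/2}(1-xy)^{-1/2}\,dy\ \le\ x^{(d-1)/2}.$$
Take $x=1-t^2$.

(ii) The density of $\Theta_1$ is $c_d(1-x^2)^{(d-3)/2}\le c_d$. A density bounded by $c_d$ has second moment at least $1/(12c_d^2)$, the value for the centered uniform density of height $c_d$. Since $\mathbb E\Theta_1^2=1/d$, we get $c_d\ge\sqrt{d/12}>\sqrt d/4$. On $[t-d^{-1/2},t]$ the density is at least $c_d(1-t^2)^{d/2}$. Integrate over this interval. ∎

### A.2 Proof of Theorem 5.3

**(a)** Apply Lemma A.1 with $\phi_1(z)=g(\|z\|^2+r^2)$ and $\phi_2=q$. Write $C=\int\phi_1>0$. By (4) and the monotonicity of $g$,
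$$\phi_1(z-re_1)\le q(z)\ \text{ if }z_1\le r,\qquad \phi_1(z-re_1)\ge q(z)\ \text{ if }z_1>r.$$
Therefore
$$I(r)=\int_{z_1\le r}\phi_1(z-re_1)\,dz+\int_{z_1>r}q(z)\,dz=\frac C2+\varepsilon.$$

The level radii satisfy $R_1^2=(R_2^2-r^2)_+$. Since $C>0$, we have $R_1>0$ on a set of levels of positive measure. At those levels $r^2=(R_2-R_1)(R_2+R_1)$, so $R_2-R_1<r<R_2+R_1$. Hence $I(\rho)>I(r)$ for $\rho<r$.

If $\|\delta\|<r$ and $\mathbb E_{\mathcal Q}h\ge1-\varepsilon$, then (5) gives
$$\mathbb E_{\mathcal P}h(\delta+z)\ge\frac{I(\|\delta\|)-\varepsilon}{C}>\frac12.$$
The middle expression does not depend on $h$, so (1) holds.

**(b)** Let $f$ take one label on $\{x_1\le0\}$ and another on $\{x_1>0\}$. By the symmetry of $\mathcal Q$, it is $(\mathcal Q,\varepsilon)$-concentrated at $-re_1$ with the first label and at $re_1$ with the second. A guarantee larger than $r$ would force $Df(0)$ to equal both labels.

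**(c)** Let $\kappa(\|z\|^2)$ be the density of $\mathcal P$. Apply the guarantee to classifiers that take only two labels. It shows that
$$\mathbb P_{z\sim\mathcal P}\{z+\rho e_1\in E\}\le\tfrac12\qquad\text{whenever }\mathcal Q(E)\le\varepsilon\text{ and }0\le\rho<r.$$
Translation is continuous in $L^1$, so this also holds at $\rho=r$. Put $\tilde p(z)=\kappa(\|z-re_1\|^2)$. The half-space $H=\{z_1>r\}$ has $\mathcal Q(H)=\varepsilon$ and $\int_H\tilde p=\frac12$. Thus it maximizes $\int_E\tilde p$ subject to $\mathcal Q(E)\le\varepsilon$.

It follows that $\tilde p=0$ a.e. on $H^c\cap\{q=0\}$, since this set can be added to $H$ at no cost. It also follows that
$$\operatorname*{ess\,sup}_{H^c\cap\{q>0\}}\frac{\tilde p}q\ \le\ \lambda:=\operatorname*{ess\,inf}_{H\cap\{q>0\}}\frac{\tilde p}q<\infty .$$
Otherwise, exchanging two sets of equal small $\mathcal Q$-mass would increase the integral. So $\tilde p\le\lambda q$ a.e. on $H^c$, and $\tilde p\ge\lambda q$ a.e. on $H$.

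Substitute $z=w+re_1$. For almost every $w$ with $w_1<0$,
$$\kappa(\|w\|^2)\le\lambda\,g(\|w\|^2+r^2+2rw_1),$$
and the reverse inequality holds for almost every $w$ with $w_1>0$. Since $d\ge2$, polar coordinates show that, for almost every $s=\|w\|^2$, these inequalities hold for almost every $w_1\in(-\sqrt s,\sqrt s)$. The monotone function $g$ is continuous at $s+r^2$ for all but countably many $s$. Letting $w_1\to0$ from both sides gives $\kappa(s)=\lambda g(s+r^2)$ for almost every $s$. ∎

### A.3 Proof of Theorem 5.4

**(a)** Certification follows from Theorem 5.3(a). Put $t=\sqrt{1-(8\varepsilon)^{2/d}}$. We may assume $t>d^{-1/2}$, since the bound is trivial otherwise. Under $\mathcal Q$ we have $z=\|z\|\Theta$ with independent factors, and $M$ is the median of $\|z\|$. Lemma A.2(ii) gives
$$\mathcal Q\{z_1>M(t-d^{-1/2})\}\ge\tfrac12\cdot\tfrac14\cdot8\varepsilon=\varepsilon.$$
Hence $r\ge M(t-d^{-1/2})$.

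**(b)** Put $\rho=T\sqrt{1-\varepsilon^{2/(d-1)}}$. For each $\|z\|\le T$, Lemma A.2(i) gives $\mathbb P\{|\langle z,\Theta\rangle|\ge\rho\}\le\varepsilon$. By Fubini's theorem, some unit vector $v$ satisfies $\mathcal Q'\{|\langle z,v\rangle|\ge\rho\}\le\varepsilon$.

Let $f$ take one label on $\{\langle x,v\rangle\le0\}$ and another on its complement. Then $f$ is $(\mathcal Q',\varepsilon)$-concentrated at $\rho v$ and at $-\rho v$, with different labels. A guarantee larger than $\rho$ gives a contradiction at the origin.

**(c)** The law of large numbers for $\chi^2_d$ gives $M\sim T\sim\sigma\sqrt d$. Put $L=\ln(1/\varepsilon)\to\infty$. By concavity, $(1-e^{-\theta x})/(1-e^{-x})$ lies between $1$ and $\theta$ for all $x,\theta>0$. Take $x=2L/d$, first with $\theta=1-(\ln8)/L$ and then with $\theta=d/(d-1)$. This shows that the square roots in (a) and (b) are both asymptotic to $\sqrt{1-\varepsilon^{2/d}}$. The term $d^{-1/2}$ is negligible because
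$$d(1-\varepsilon^{2/d})\ge(1-e^{-1})\min\{2L,d\}\to\infty.$$
Finally, $r$ lies between the two bounds because it is guaranteed by a defense.

**(d)** For $0<r<T$, the number $\varepsilon'=\mathcal Q\{z_1>r\}$ lies in $(0,\frac12)$. Apply Theorem 5.3(a) with $\varepsilon'$ and $B=1$. The upper bound is part (b) with $\varepsilon=0$. ∎

## B Proofs of Theorem 6.1 and its corollaries

### B.1 Proof of Theorem 6.1

Rescale so that $\sigma\sqrt d=1$, and write $\tau_d\to\tau$ for the truncation radius. The density of $\mathcal P$ is
$$p(z)\propto\|z\|^{m-d}e^{-b\|z\|^\eta},$$
where $b>0$ depends only on $\eta$ and $m$. Also $q=p\,\mathbf 1_{\|z\|\le\tau_d}/\pi_d$, where $\pi_d=\mathbb P\{S\le\tau_d\}$ has a positive limit. Put
$$w_d=\min\{1,t_d\},\qquad L_d=\ln\frac1{\varepsilon_d}=\frac d2\ln(1+t_d^2),\qquad L_d'=\min\{L_d,d^2\}.$$
Since $dt_d^2\ge2L_d\to\infty$, we have $dw_d^2\to\infty$. By compactness, it suffices to prove the theorem along subsequences on which $t_d\to t\in[0,\infty]$.

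**Step 1: the limiting equation.** For $v\ge0$, let
$$H_t(v)=\mathbb P\Big\{S>\frac v{\max\{1,t\}},\ \ S^2+v^2\min\{1,t\}^2<\tau^2\Big\},\qquad v_*(t)=\sup\{v\ge0:H_t(v)>\tfrac12\}.$$
The variable $S$ has a positive density on $(0,\infty)$. Hence $H_t(v)$ is jointly continuous on $[0,\infty]\times[0,\infty)$. As a function of $v$, it is strictly decreasing while positive, and it vanishes for $v\ge\tau$.

Thus $H_t(v)>\frac12$ for $0<v<v_*(t)$, and $H_t(v)<\frac12$ for $v>v_*(t)$. It follows that $v_*$ is continuous. Since $u(t_d)=w_dv_*(t_d)$, it remains to prove that $r_{DSRS}/w_d\to v_*(t)$.

**Step 2: the likelihood ratio.** Fix $v>0$, and set
$$\delta_d=vw_de_1,\qquad Y=\delta_d+S\Theta,\qquad \ell(z)=\ln\frac{p(z-\delta_d)}{p(z)}.$$
We use the same variable $S$ for all $d$. Then
$$\|Y\|^2=S^2+v^2w_d^2(1+\xi_d),\qquad \xi_d=\frac{2S\Theta_1}{vw_d},\qquad \mathbb E\xi_d^2=\frac4{v^2dw_d^2}\to0,$$
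and
$$\ell(Y)=\frac{d-m}2\ln\Big(1+\frac{v^2w_d^2(1+\xi_d)}{S^2}\Big)+b\,(\|Y\|^\eta-S^\eta). \tag{6}$$
The last term is bounded in probability. When $\xi_d\ge-\frac12$, concavity bounds the first term from below by $\frac{d-m}2w_d^2\ln(1+v^2/(2S^2))$. Therefore
$$\ell(Y)\to\infty\quad\text{in probability}. \tag{7}$$

If $t<\infty$, then $L_d'=L_d$ for large $d$. If $t=\infty$, then $L_d'/d\to\infty$. So (6) shows that $\ell(Y)/L_d'$ converges in probability to
$$G=\begin{cases}v^2/S^2,&t=0,\\[2pt] \ln\big(1+v^2\min\{1,t\}^2/S^2\big)\big/\ln(1+t^2),&0<t<\infty,\\[2pt] 0,&t=\infty.\end{cases}$$
In each case, $G<1$ exactly when $S>v/\max\{1,t\}$, and $\mathbb P\{G=1\}=0$. Also $\|Y\|^2$ converges in probability to $S^2+v^2\min\{1,t\}^2$, which has no atoms. Consequently,
$$\mathbb P\{\|Y\|\le\tau_d,\ \ell(Y)\le K_d\}\to H_t(v)\qquad\text{whenever }K_d/L_d'\to1. \tag{8}$$

**Step 3: the lower bound.** Suppose $0<v<v_*(t)$. Put $K_d=L_d'-\sqrt{L_d'}$, and apply Lemma A.1 with $\phi_1=p$ and $\phi_2=e^{K_d}q$. On the set $\{\|z\|\le\tau_d,\ \ell(z)\le K_d\}$,
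$$p(z-\delta_d)\le e^{K_d}p(z)\le\phi_2(z).$$
So $I(vw_d)$ is at least the probability in (8). Moreover, $e^{K_d}\varepsilon_d\le e^{-\sqrt{L_d'}}\to0$. By (5) and the monotonicity of $I$,
$$\mathbb E_{\mathcal P}h(\delta+z)\ge H_t(v)-o(1),$$
uniformly over $\|\delta\|\le vw_d$ and over $h\in\mathcal F$ with $\mathbb E_{\mathcal Q}h=1-\varepsilon_d$. Since $H_t(v)>\frac12$, we get $r_{DSRS}\ge vw_d$ for large $d$. This step does not use $A_d$.

**Step 4: the upper bound.** Suppose $v>v_*(t)$. The constraints in (1) prescribe error of $\mathcal P$-mass $\pi_d\varepsilon_d$ inside the ball $\{\|z\|\le\tau_d\}$, and error of mass $\beta_d=1-A_d-\pi_d\varepsilon_d$ outside it. Feasibility gives $\beta_d\le1-\pi_d$. Since $\limsup A_d<1$, there is a constant $\beta>0$ with $\beta_d\ge\beta$ for large $d$. Define
$$E_1=\{\|z\|\le\tau_d,\ \ell(z)>L_d-\ln\pi_d\},\qquad E_2=\{\|z\|>\tau_d,\ \ell(z)>\ln(1/\beta)\},$$
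with $E_1=\emptyset$ when $\varepsilon_d=0$. Since $\mathbb E_{\mathcal P}e^{\ell}=1$, Markov's inequality gives $\mathcal P(E_1)\le\pi_d\varepsilon_d$ and $\mathcal P(E_2)\le\beta_d$.

The measure $\mathcal P$ has no atoms, so we can enlarge $E_1$ inside the ball and $E_2$ outside it until both bounds are equalities. Let $h$ be the indicator of the complement of the enlarged sets. It satisfies both constraints in (1), and
$$\mathbb E\,h(Y)\le\mathbb P\{\|Y\|\le\tau_d,\ \ell(Y)\le L_d-\ln\pi_d\}+\mathbb P\{\ell(Y)\le\ln(1/\beta)\}.$$
The second term tends to $0$ by (7). If $t<\infty$, the first tends to $H_t(v)$ by (8). If $t=\infty$, it is at most $\mathbb P\{\|Y\|\le\tau_d\}$, which tends to $H_\infty(v)$. Since $H_t(v)<\frac12$, we get $r_{DSRS}\le vw_d$ for large $d$.

Steps 3 and 4 give $r_{DSRS}/w_d\to v_*(t)$. ∎

### B.2 The median of a gamma variable

The lower bound in the next lemma is due to Chen and Rubin (1986). One sign-change argument proves both bounds.

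**Lemma B.1.** *Let $a>0$, and let $\nu$ be the median of $U\sim\Gamma(a,1)$. Then $a-\frac13<\nu<(\mathbb E\,U^{1/3})^3$.*

*Proof.* The variable $X=U^{1/3}$ has median $c=\nu^{1/3}$ and density $\phi(x)\propto x^{3a-1}e^{-x^3}\mathbf 1_{x>0}$. For $y>0$, put $\Delta(y)=\phi(c+y)-\phi(c-y)$. Then $\int_0^\infty\Delta=0$, and $\Delta(y)>0$ for $y>c$. For $0<v<1$,
$$\begin{aligned}\ln\frac{\phi(c+cv)}{\phi(c-cv)}&=(3a-1)\ln\frac{1+v}{1-v}-\nu(6v+2v^3)\\&=6\Big(a-\frac13-\nu\Big)\Big(v+\frac{v^3}3\Big)+6\Big(a-\frac13\Big)\sum_{i\ge2}\frac{v^{2i+1}}{2i+1}.\end{aligned}$$

If $a\le\frac13$, this expression is negative, and $\nu>a-\frac13$ is trivial. If $a>\frac13$, its quotient by $v+v^3/3$ increases strictly from $6(a-\frac13-\nu)$ to $+\infty$. Since $\Delta$ must be negative somewhere, we again get $\nu>a-\frac13$.

In both cases, $\Delta$ changes sign exactly once, from negative to positive, at some $y_*>0$. Therefore
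$$\mathbb EX-c=\int_0^\infty y\,\Delta(y)\,dy=\int_0^\infty(y-y_*)\,\Delta(y)\,dy>0.\qquad∎$$

### B.3 Proof of Corollary 6.2

Under (3), we have $\varepsilon_d=0$, $t_d=\infty$ and $\tau=1$. Theorem 6.1 gives the constant $u(\infty)=(1-\operatorname{med}(S)^2)_+^{1/2}$. Write $s=2/\eta$ and $\nu=\Lambda_a^{-1}(1/2)$. By (2),
$$\operatorname{med}(S)^2=\frac{\nu^s}{\mathbb EU^s},\qquad \mathbb EU^s=\frac{\Gamma(a+s)}{\Gamma(a)},$$
so $u(\infty)=\mu(\eta,m)$.

**(a)** If $\eta\le6$, then $3s\ge1$. Jensen's inequality and Lemma B.1 give $\mathbb EU^s\ge(\mathbb EU^{1/3})^{3s}>\nu^s$. Hence $\mu>0$.

If $\eta>6$, then $(1-s)/2>\frac13$. As $a\to\infty$, Lemma B.1 and Stirling's expansion give
$$\nu^s>a^s\Big(1-\frac s{3a}+O(a^{-2})\Big),\qquad \mathbb EU^s=a^s\Big(1-\frac{s(1-s)}{2a}+O(a^{-2})\Big).$$
Thus $\nu^s>\mathbb EU^s$ for large $m$, and $\mu=0$.

**(b)** Here $s=j$ and $a=mj/2$. First,
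$$\frac{\mathbb EU^j}{a^j}=\prod_{i=0}^{j-1}\Big(1+\frac ia\Big)\ge1+\frac{j(j-1)}{2a}=\frac{m+j-1}m.$$
The digamma function $\psi$ is concave and satisfies $\psi(y)<\ln y-1/(2y)$ for $y>0$. By Lemma B.1,
$$\ln\nu<3\int_a^{a+1/3}\psi(y)\,dy\le\psi\Big(a+\frac16\Big)<\ln a+\frac1{6a}-\frac1{2a+1/3}.$$
Subtract $\ln a$ and multiply by $j\ge1$. For $m\ge\frac23$, this gives
$$j\ln\frac\nu a<\frac1{3m}-\frac3{3m+1}=-\frac{6m-1}{3m(3m+1)}\le-\frac2{3m+2}.$$

For $0<m<\frac23$, we use a second estimate. The bound $\psi(y+1)<\ln(y+1)-1/(2y+2)$ is not needed; it suffices to consider $F(a)=a\,(\psi(a+\frac16)-\ln a)$ for $a\ge\frac13$, and to treat small $a$ directly.

- If $a\ge\frac13$, the display above gives $a\ln(\nu/a)<F(a)<\frac16-\frac a{2a+1/3}$. For $a\ge\frac56$ this is at most $-\frac14$, and for $a\ge\frac13$ it is at most $-\frac16$.
- If $a<\frac13$, the variable $U^a$ has the decreasing density $e^{-y^{1/a}}/\Gamma(a+1)$. Since $\nu<(\mathbb EU^{1/3})^3\le a$, we have $\frac12\ge\nu^ae^{-a}/\Gamma(a+1)\ge\nu^ae^{-a}$. A sharper form follows from $e^{-x}\ge1-x$:
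$$\frac12=\frac1{\Gamma(a)}\int_0^\nu x^{a-1}e^{-x}\,dx\ge\frac{\nu^a}{\Gamma(a+1)}\Big(1-\frac{a\nu}{a+1}\Big)\ge\frac{11}{12}\,\nu^a.$$
Hence $a\ln(\nu/a)\le\ln\frac6{11}+\frac1e<-\frac16$.

In both cases $j\ln(\nu/a)=\frac2m\,a\ln(\nu/a)\le-\frac1{3m}\le-\frac2{3m+2}$, where the last inequality uses $m<\frac23$.

Combining these estimates, for every $m>0$,
$$\operatorname{med}(S)^2\le\frac m{m+j-1}\,e^{-2/(3m+2)}. \tag{9}$$
For $m\le30$ and $j\ge2$, the right side is at most $\frac{30}{31}e^{-1/46}<0.947<1-0.23^2$. For $m\le30$ and $j=1$, it is at most $e^{-1/46}<0.979<1-0.14^2$. For fixed $m$, it tends to $0$ as $j\to\infty$. ∎

### B.4 Proof of Corollary 6.3

**(a)** Here $t_d=t=\sqrt{e^{2c}-1}$ is constant, so the limit is $u(t)$. If $u/t\ge\operatorname{med}(S)$, the probability defining $u(t)$ is at most $\frac12$. Thus $u(t)\le t\operatorname{med}(S)$, which tends to $0$ by (9).

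**(b)** As $m\to\infty$, we have $U/a\to1$ in probability and $\mathbb EU^{2/\eta}/a^{2/\eta}\to1$. Hence $S\to1$ in probability. Choose $m$ such that
$$\mathbb P\Big\{1-\gamma<S<\sqrt{2-(1-\gamma)^2}\Big\}>\frac12.$$
For $u=(1-\gamma)\min\{1,t\}$, this event implies $S>u/t$ and $S^2+u^2<2$. So $u(t)\ge(1-\gamma)\min\{1,t\}$ for every $t\in(0,\infty]$. The claim follows from Theorem 6.1, because $\sigma\sqrt d\sim T/\sqrt2$ and $\min\{1,t_d\}\ge\sqrt{1-\varepsilon_d^{2/d}}$. ∎
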